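Claude

*Autonomous unpublished manuscript*

Probability Theory

# On closed forms for the minimum power divergence at given total variation

**Abstract**

Let $L_\alpha(v)$ be the least value of the power divergence of real order $\alpha$ between two probability measures at variational distance $v$. We study it for $0<v<2/\max(1,\alpha,1-\alpha)$; for larger $v$ an elementary formula is known. Call a function explicit if it is built in finitely many steps from field operations, exponentials, primitives and Lambert's $W$. We show that $L_\alpha$ is explicit for exactly nine orders, and give the formulas. Neither Vajda's tight lower bound for the Kullback–Leibler divergence nor its inverse is explicit. For rational $\alpha\neq0,1$ the minimizer is an algebraic function with full symmetric Galois group. For every other order, $L_\alpha$ has no finite formula even if one also allows algebraic functions, solutions of linear differential equations, and the bounds $L_\gamma$ for all but at most six orders $\gamma$.

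**Résumé**

**Sur les formes closes de la divergence puissance minimale à variation totale donnée.** Soit $L_\alpha(v)$ le minimum de la divergence puissance d'ordre réel $\alpha$ à distance variationnelle $v$, où $0<v<2/\max(1,\alpha,1-\alpha)$. Nous montrons que $L_\alpha$ s'exprime en termes finis par opérations rationnelles, exponentielles, primitives et fonction $W$ de Lambert pour exactement neuf ordres. Ni la borne optimale de Vajda ni sa réciproque ne s'expriment ainsi. Pour $\alpha\ne0,1$ rationnel, le minimiseur est une fonction algébrique dont le groupe de Galois est le groupe symétrique tout entier.

## 1. Main results

We ask for which real $\alpha$ there is a finite formula for
$$L_\alpha(v)=\inf\{D_\alpha(P,Q):V(P,Q)=v\}.$$
Here $P$ and $Q$ have densities $p$ and $q$, $V(P,Q)=\int|q-p|\,\mathrm d\mu$, $\beta=1-\alpha$, and $D_\alpha(P,Q)=(1-\int p^\alpha q^\beta\,\mathrm d\mu)/(\alpha\beta)$ is the $f$-divergence with $f(u)=(1-u^\beta)/(\alpha\beta)$. The limiting cases are the Kullback–Leibler divergences $D_1=K(P,Q)$ and $D_0=K(Q,P)$. Thus $L_\alpha=L_\beta$, and $L_0=L_1=L_K$ is Vajda's tight lower bound [12]. For positive $\alpha\neq1$ the minimum Rényi divergence is $\log(1-\alpha\beta L_\alpha)/(\alpha-1)$, so the question is the same for it.

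Gilardoni [4] treated general $f$-divergences by minimizing
$$d(a,v)=af\Big(1+\frac v{2a}\Big)+(1-a)f\Big(1-\frac{v}{2(1-a)}\Big)$$
over $0\le a<1-v/2$. His answer takes two successive inversions. The first produces the left and right inverses $g_L^{-1},g_R^{-1}$ of $g(u)=(u-1)f'(u)-f(u)$. The second produces the inverse $k$ of
$$t\mapsto\frac12\Big(\frac1{1-g_L^{-1}(t)}+\frac1{g_R^{-1}(t)-1}\Big).$$
Both disappear for symmetric divergences. For $K$ he carried out the first with Lambert's $W$, and the second remained. We determine all the orders for which it can be removed.

The other known descriptions of $L_K$ are the parametrization of Fedotov, Harremoës and Topsøe [3] and the formula of Reid and Williamson [7], which contains a minimization. Closed forms for $L_\alpha$ are known in the Hellinger and $\chi^2$ cases $\alpha=\frac12,2,-1$ [4,7,10]. Sason [10] reduced the orders $0<\alpha<1$ to one equation, to be solved numerically. For $\alpha>1$, Wienecke, Koßmann and Schwonnek [13] solved the range $v\geq2/\alpha$, where $L_\alpha(v)=[1-(1-v/2)^\beta]/(\alpha\beta)$. They expected that for general $\alpha$ the remaining range has no analytic solution. We know of no earlier proof of such an impossibility, for any order. From now on $v$ lies in the remaining range
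$$I_\alpha=\,]0,\,2/\max(1,\alpha,\beta)[\,,$$
and $a_\alpha(v)$ denotes the minimizer of $d(\cdot,v)$.

We call a function *explicit* if, on some subinterval of its domain, it belongs to the last member of a finite chain $\mathbf C(v)=E_0\subset\dots\subset E_J$ of differential fields of meromorphic functions on a disc, where $E_j=E_{j-1}(u)$ and
$$u'\in E_{j-1},\qquad\text{or}\qquad u'/u\in E_{j-1},\qquad\text{or}\qquad u'+u'/u\in E_{j-1}.\tag{1}$$
This covers every finite expression made of complex constants, field operations, radicals, exponentials, logarithms, trigonometric functions and their inverses, indefinite integrals, and branches of $W$. Infinite series and definite integrals depending on a parameter are not among the operations. Our main result is the following.

**(A)** *$L_\alpha$ is explicit on $I_\alpha$ if and only if*
$$\alpha\in\{-2,\ -1,\ -\tfrac12,\ \tfrac13,\ \tfrac12,\ \tfrac23,\ \tfrac32,\ 2,\ 3\}.\tag{2}$$
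*In particular, Vajda's tight lower bound is not explicit.*

The known formulas are $L_{1/2}(v)=4-2\sqrt{4-v^2}$ and $L_2(v)=L_{-1}(v)=v^2/2$. The other six orders depend on a single cubic. For $0<w<2$, the root in $]0,1[$ of $T^3+wT^2-9T+3w=0$ is
$$T=-\frac w3+\frac23\sqrt{w^2+27}\,\sin\Big(\frac13\arcsin\frac{w(w^2+81)}{(w^2+27)^{3/2}}\Big),$$
and we have
$$\begin{aligned}
L_{1/3}(w)=L_{2/3}(w)&=\frac92\Big[1-(1-T^2)^{1/3}\,\frac{3-T^2}{3+T^2}\Big],\\
L_{3/2}(2w/3)=L_{-1/2}(2w/3)&=\frac43\Big[\frac{\sqrt3\,(3+6T^2-T^4)}{(3+T^2)^{3/2}}-1\Big],\\
L_{3}(w/3)=L_{-2}(w/3)&=\frac16\Big[\frac{9(3+12T^2+T^4)}{(3+T^2)^3}-1\Big].
\end{aligned}\tag{3}$$

There is a geometric reason why one cubic serves six orders. For $\alpha\ne0,1$, the minimizer is characterized by the condition that the three points of the curve $x\mapsto\log[x/(1-x)]$ with abscissas $a$, $a+v/2$ and $a+\alpha v/2$ are collinear. Reflecting the curve, or exchanging two of the points, gives
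$$a_{1-\alpha}(v)=1-v/2-a_\alpha(v),\qquad a_\alpha(v)=a_{1/\alpha}(\alpha v),\tag{4}$$
the second identity for $\alpha>0$. Say that $\alpha$ and $\gamma$ are *equivalent* if the triples $(1,|\alpha|,|1-\alpha|)$ and $(1,|\gamma|,|1-\gamma|)$ are proportional after reordering. One class is $\{0,1\}$. The others have the form $\{\alpha,\beta,1/\alpha,1/\beta,-\alpha/\beta,-\beta/\alpha\}$, and their members are linked by (4).

The negative half of (A) follows from two stronger statements. For rational $\alpha\neq0,1$, write $1:|\alpha|:|\beta|$ as a ratio of coprime integers. Let $n$ be the largest of the three, and put $N=2n-3$. The orders (2) are those with $n\le3$.

**(B)** *For rational $\alpha\ne0,1$, the function $a_\alpha$ is algebraic of degree $N$ over $\mathbf C(v)$, with Galois group $S_N$. If $n\ge4$, then $L_\alpha$ is not explicit even when one may also adjoin roots of polynomials of degree less than $N$.*

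**(C)** *Let $\alpha$ be irrational, $0$ or $1$. Then $L_\alpha$ is not explicit even when one may also adjoin roots of arbitrary polynomials, solutions of linear differential equations, the functions $g_L^{-1}(h)$ and $g_R^{-1}(h)$ of any order, and the functions $L_\gamma(h)$ for $\gamma$ not equivalent to $\alpha$.*

In these statements the coefficients and the argument $h$ are any functions already constructed. Functions are adjoined together with their derivatives, and any analytic continuation may be used.

Both statements are sharp. One root of a polynomial of degree $N$ suffices in (B). In (C), any $L_\gamma$ with $\gamma$ equivalent to $\alpha$ suffices, by (4) and (8) below. For rational $\alpha\neq0,1$, inverting $g$ amounts to solving a trinomial equation of degree $n$, and $n<N$ when $n\geq4$. Hence, for every order outside (2), the second inversion in [4] cannot be avoided even if the first is granted.

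Applications often need the best upper bound on $V$ for given $K$, that is, the inverse of $L_K$. Since explicit functions can have non-explicit inverses, this is a separate question.

**(D)** *The inverse of $L_K$ is not explicit, even when one may also adjoin roots of arbitrary polynomials.*

Our use of differential forms comes from Ax [1] and Rosenlicht [8,9]; see [2,6] for applications to $W$ itself. The idea of comparing first-order equations by pulling back forms on curves appears in Hrushovski and Itai [5].

## 2. Proofs

Since $L_1=L_0$, we assume that $\alpha\neq1$. Write $\bar x=1-x$ and
$$\delta=\frac v2,\quad b=a+\delta,\quad c=a+\alpha\delta,\quad r=\frac{b\bar a}{a\bar b},\quad s=\frac{c\bar a}{a\bar c},\quad \Theta=abc+\bar a\bar b\bar c .$$
As a polynomial in $a$, $\Theta$ is quadratic with leading coefficient $3$. Put
$$\nu_\alpha(a,\delta)=\frac{\alpha\log r-\log s}{\alpha\beta}\quad(\alpha\ne0),\qquad \nu_0(a,\delta)=\log r-\frac{\delta}{a\bar a}.$$
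For $\alpha\neq0$, differentiate and use $\beta/a+\alpha/b-1/c=\alpha\beta\delta^2/(abc)$ together with the same identity for $\bar a,\bar b,\bar c$. This gives
$$\mathrm d\nu_\alpha=\frac{\delta\,[\,\delta\Theta\,\mathrm da-a\bar a(1-b-c)\,\mathrm d\delta\,]}{abc\,\bar a\bar b\bar c},\tag{5}$$
and direct differentiation gives the same formula for $\alpha=0$. Also, $r-1=\delta/(a\bar b)$, $s-1=\alpha\delta/(a\bar c)$ and $r/s-1=\beta\delta/(c\bar b)$. So for $\alpha\neq0$
$$a=\frac1\beta\Big(\frac\alpha{s-1}-\frac1{r-1}\Big),\qquad \bar b=\frac1\alpha\Big(\frac\beta{r/s-1}-\frac1{r-1}\Big),\qquad \delta=1-a-\bar b=a\bar b(r-1).\tag{6}$$

**Proposition 2.1.** *For $v\in I_\alpha$, the minimizer $a=a_\alpha(v)$ is the only solution of $\nu_\alpha=0$ in $]0,1-\delta[$. It is analytic in $v$, the corresponding $r$ is not constant, and*
$$\delta\Theta\,\mathrm da=a\bar a(1-b-c)\,\mathrm d\delta,\tag{7}$$
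$$4c\bar c\,L_\alpha'=v\,[1+\alpha\beta(vL_\alpha'-L_\alpha)],\qquad L_\alpha'>0.\tag{8}$$

**Proof.** Let $x=b/a$ and $y=\bar b/\bar a$. We take from [4, Section 2] that $L_\alpha(v)=\inf_a d(a,v)$, that $\partial^2d/\partial a^2>0$ and that $\partial d/\partial a=g(y)-g(x)$. At an interior minimum one also has $2L_\alpha'=f'(x)-f'(y)>0$ and $vL'_\alpha-L_\alpha=g(x)=g(y)$. In our case $1+\alpha\beta g(u)=u^{-\alpha}(\alpha u+\beta)$ for $\alpha\ne0$, and $g(u)=u-1-\log u$ for $\alpha=0$.

The substitution $(a,b,\alpha)\mapsto(\bar b,\bar a,\beta)$ lets us assume $\alpha\ge0$. As $a\uparrow1-\delta$, $\partial d/\partial a$ tends to $+\infty$. As $a\downarrow0$, it tends to $-\infty$ if $\alpha<1$. If $\alpha>1$, it tends to $(1-\delta)^{-\alpha}(1-\alpha\delta)/(\alpha\beta)$, which is negative on $I_\alpha$. So the minimizer is interior, unique and analytic.

For $\alpha\ne0$, the equation $g(x)=g(y)$ reads $x^{-\alpha}c/a=y^{-\alpha}\bar c/\bar a$, that is, $s=r^\alpha$. If $\kappa=1+\alpha\beta g(x)$ is the common value, then
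$$2L_\alpha'=\frac{y^{-\alpha}-x^{-\alpha}}\alpha=\frac{\kappa\delta}{c\bar c}.$$
For $\alpha=0$ the equation reads $\log r=x-y=\delta/(a\bar a)$, and $2L_0'=\log r$. This proves (8), and (7) follows from (5).

Finally, $r$ determines $\delta$, so it is not constant. This follows from (6) if $\alpha\neq0$. If $\alpha=0$, it follows from
$$a=\frac1{\log r}-\frac1{r-1},\qquad\delta=a\bar a\log r.\qquad\square\tag{9}$$

The equation $s=r^\alpha$ is the collinearity condition of Section 1, so (4) is proved. By (8), $a_\alpha$ has degree at most two over any differential field containing $\mathbf C(v)$ and $L_\alpha$.

**Proposition 2.2.** *The formulas (3) hold.*

**Proof.** The cubic is positive at $0$ and negative at $1$. Hence its root in $]0,1[$ is the middle one of three real roots, which is the one displayed. The cubic says that $w=T(9-T^2)/(3+T^2)$. Take
$$a=\frac{(1-T)(3-T)}{2(3+T^2)},\qquad c=\frac{3-T}6,\qquad b=\frac{(1+T)^2(3-T)}{2(3+T^2)}.$$
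Replacing $T$ by $-T$ gives $\bar a,\bar c,\bar b$. We find $b-a=w/2$, $c-a=w/6$, $s=(1+T)/(1-T)$ and $r=s^3$. By Proposition 2.1 and (4), the optimal pairs of Bernoulli parameters are $(a,b)$ for order $1/3$, $(\bar b,\bar c)$ for order $3/2$, and $(a,c)$ for order $3$. Substitution in $D_\alpha$ gives (3). $\square$

We now compute the Galois group. The main point is that, by (7), the ramification is controlled by the quadratic $\Theta$, however large the degree.

**Proposition 2.3.** *For rational $\alpha\ne0,1$, the function $a_\alpha$ has degree $N=2n-3$ over $\mathbf C(v)$ and Galois group $S_N$.*

**Proof.** We have $a_{1/2}=(1-\delta)/2$. So by (4) we may assume that $\alpha=l/n$ and $\beta=m/n$, with coprime integers $l>m\geq1$. Put $z=r^{1/n}$, so that $s=z^l$. By (6), $a$ and $\delta$ are rational in $z$, and
$$\delta=R(z)=1+\frac1{lm}\Big(\frac{n^2}{z^n-1}-\frac{l^2}{z^l-1}-\frac{m^2}{z^m-1}\Big).$$
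Since $z$ is a Laurent monomial in $r$ and $s$, we have $\mathbf C(v,a)=\mathbf C(z)$. The integers $l,m,n$ are pairwise coprime, and the residues at $z=1$ cancel. Thus $R$ has $(n-1)+(l-1)+(m-1)=N$ poles, all simple, and its degree is $N$. The Galois group is the monodromy group of $R$. We show that it is primitive and contains a transposition, which implies that it is $S_N$.

*Ramification.* Call $N-\#R^{-1}(\delta_0)$ the defect of $\delta_0$. The defect of $\infty$ is zero. We have $R(1/z)=-R(z)$, and the points $z=\infty$ and $z=0$ lie over $1$ and $-1$, with ramification index $m$.

By (6),
$$R=\frac{(lz^n-nz^l+m)(mz^n-nz^m+l)}{lm\,(z^l-1)(z^m-1)(z^n-1)},$$
where the two trinomials are the numerators of $a$ and $\bar b$. Their derivatives are $nlz^{l-1}(z^m-1)$ and $nmz^{m-1}(z^l-1)$. Hence $z=1$ is a double root of each and a simple zero of $R$. At any other zero of $R$, neither derivative vanishes. Only one of the trinomials vanishes there, because $a+\bar b=1$. So the defect of $0$ is zero.

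Let $\delta_0\ne0,\infty$. We claim that $z\mapsto a(z)$ is a bijection from $R^{-1}(\delta_0)\setminus\{0,\infty\}$ onto the set of complex $a$ which, with $\delta=\delta_0$, satisfy
$$abc\,\bar a\bar b\bar c\neq0,\qquad s^n=r^l.\tag{10}$$
Indeed, $a(z)$ is finite at such a point, and $b\bar a=z^na\bar b$ and $c\bar a=z^la\bar c$. If one of $a,b,c$ were $0$ or $1$, all three would be equal, contrary to $\delta_0\neq0$. Conversely, (10) gives a unique $z$ with $r=z^n$ and $s=z^l$, and (6) recovers $a$ and $\delta_0$ from it.

Near such a point $z$ is a regular function of $(a,\delta)$, so $\mathrm da$ and $\mathrm d\delta$ do not both vanish. Neither do $\Theta$ and $1-b-c$, since $b+c=1$ gives $\Theta=b\bar b$. By (7), the point is therefore ramified if and only if $\Theta=0$. In that case $a$ is a local coordinate. If the ramification index is $e$, then $\delta-\delta_0$ vanishes to order $e$ and $\Theta$ to order $e-1$. So $a(z)$ is a root of multiplicity $e-1$ of the quadratic $\Theta(\cdot,\delta_0)$. Consequently the defect is at most $2$ for $\delta_0\ne\pm1$, and at most $m+1$ for $\delta_0=\pm1$.

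*Primitivity.* If the group is imprimitive, Lüroth's theorem gives $R=R_1\circ R_2$ with both degrees greater than one. Since $N$ is odd, both degrees are at least $3$, and $n\geq6$. A critical value of $R_1$ has defect at least $\deg R_2\ge3$, so it is $\pm1$. By the Riemann–Hurwitz formula, $R_1$ is then totally ramified over both values. Their defects are thus at least $2N/3>n/2+1>m+1$, a contradiction.

*A transposition.* Take $\delta_0=iw/2$ and $a=(1+ix)/2$, with $w>0$ and $x$ real. Then $s^n/r^l=e^{2i\Phi}$, where
$$\Phi(x,w)=m[\arctan(x+\alpha w)-\arctan x]-l[\arctan(x+w)-\arctan(x+\alpha w)].$$
Up to the positive factor $lmw/n$, this is the mean of $1/(1+u^2)$ over $[x,x+\alpha w]$ minus its mean over $[x+\alpha w,x+w]$. So $\Phi>0$ for $x\geq0$, and $\Phi<0$ when $x+w\le-(x+\alpha w)$. Also $\Phi\to0$ as $x\to\pm\infty$. Thus $\Phi(\cdot,w)$ has a maximum $\Phi_+(w)\in\,]0,m\pi[$ and a minimum $\Phi_-(w)<0$. By (5), they are attained at the two roots of $\Theta(\cdot,\delta_0)$, which are therefore simple.

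Where $\Phi>0$ we have $x+w>|x+\alpha w|$. This inequality persists as $w$ grows, and it implies
$$\frac{\partial\Phi}{\partial w}=\frac l{1+(x+\alpha w)^2}-\frac l{1+(x+w)^2}>0.$$
Hence $\Phi_+$ is strictly increasing, and it lies in $\pi\mathbf Z$ for at most $m-1$ values of $w$.

Since $|\partial\Phi/\partial w|\le l$, the function $\Phi_-$ is continuous and tends to $0$ with $w$. Moreover $\Phi(-(1+\alpha)w/2,w)\to-l\pi$ as $w\to\infty$. So $\Phi_-$ lies in $\pi\mathbf Z$ for at least $l-1>m-1$ values of $w$. For some $w$, then, exactly one root of $\Theta(\cdot,\delta_0)$ satisfies (10). This $\delta_0$ has defect one, and a loop around it acts as a transposition. $\square$

To rule out transcendental formulas we need some differential algebra. We work in an algebraic closure of the field of meromorphic functions on a disc; its field of constants is $\mathbf C$. For a subfield $F\supset\mathbf C$, let $M(F)=F\oplus(\mathbf C\otimes_{\mathbf Z}F^\times)$. We write its elements as formal sums $\xi=x+\sum\lambda_i\log y_i$, and put
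$$\partial\xi=x'+\sum\lambda_i\,y_i'/y_i,\qquad \mathrm d\xi=\mathrm dx+\sum\lambda_i\,\mathrm dy_i/y_i .$$
Inclusions of fields give inclusions of these spaces. The $\lambda_i$ can always be chosen linearly independent over $\mathbf Q$. Then $\xi\in M(E)$ means that $E$ contains $x$ and a positive power of each $y_i$.

Let $\mathbf C\subset E\subset F$ be differential fields, let $E^{\rm alg}$ be the algebraic closure of $E$, and let $\Omega_{F/E}$ be the module of differentials. We use two facts from [1] and [9, Section 1].

* If $\mathrm d\xi=0$ in $\Omega_{F/E}$, then $\xi\in M(E^{\rm alg})$. This is [9, Proposition 4].
* There is an additive operator on $\Omega_{F/E}$ with $(x\,\mathrm dy)'=x'\,\mathrm dy+x\,\mathrm d(y')$. It satisfies $(\mathrm d\xi)'=\mathrm d(\partial\xi)$.

Call a form $\omega$ *horizontal* if $\omega'=0$. Horizontal forms that are linearly dependent over $F$ are dependent over $\mathbf C$. To see this, differentiate a shortest relation in which one coefficient equals $1$.

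After shrinking the disc, all the operations in (A)–(C) can be carried out by steps $E_{j-1}\subset E_j$ of three kinds.

1. $E_j$ is finite over $E_{j-1}$.
2. $E_j$ is generated by the entries of an invertible matrix $Y$ with $Y'=AY$, where $A$ has entries in $E_{j-1}$.
3. $E_j=E_{j-1}(u)$ and $\partial\eta\in E_{j-1}$, where $\eta$ is one of
$$u,\qquad\log u,\qquad u+\log u,\qquad \log(\gamma u+1-\gamma)-\gamma\log u,\qquad \nu_\gamma(u,h).\tag{11}$$
Here $h\in E_{j-1}$ is not constant and $\gamma$ is irrational; in the last expression $\gamma=0$ is also allowed.

The first three expressions correspond to (1), and also give the inverses of $g$ for orders $0$ and $1$. The fourth gives the inverses of $g$ for irrational orders. The fifth gives $u=a_\gamma(2h)$, from which $L_\gamma(2h)$ follows by logarithms and exponentials. This includes analytic continuations, because by (8) $a_\gamma$ continues along with $L_\gamma$ off a discrete set. For rational $\gamma\neq0,1$, both $L_\gamma$ and the inverses of $g$ are algebraic.

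In every step, $\Omega_{E_j/E_{j-1}}$ is spanned by horizontal forms. It is zero for the first kind. It is spanned by the entries of $Y^{-1}\mathrm dY$ for the second, and by $\mathrm d\eta$ for the third.

**Proposition 2.4.** *Consider a chain of such steps starting at $E_0=\mathbf C(v)$, and let $\xi\in M(E_j^{\rm alg})$.*

(i) *Suppose that $\partial\xi=0$. If $j=0$, then $\xi\in M(\mathbf C)$. If $j\ge1$, then $\mathrm d\xi$, taken over $E_{j-1}$, is a $\mathbf C$-linear combination of the horizontal forms just listed.*

(ii) *If $\partial\xi\in E_j$, then $\xi\in M(E_j)$.*

**Proof.** (i) For $j=0$ we have $\mathrm d\xi=(\partial\xi)\,\mathrm dv=0$ over $\mathbf C$. For $j\geq1$ the form $\mathrm d\xi$ is horizontal, and the listed forms span $\Omega_{E_j^{\rm alg}/E_{j-1}}$. Choose a basis among them and apply the remark on linear dependence.

(ii) The mean of the conjugates of $\xi$ over $E_j$ is given by a trace and norms, so it lies in $M(E_j)$. After subtracting it, we may assume that this mean is zero and that $\partial\xi=0$. For $j=0$ we conclude by (i). For $j\geq1$, (i) shows that $\mathrm d\xi$ is invariant under conjugation over $E_j$. It therefore equals its mean, which is zero. Hence $\xi\in M(E_{j-1}^{\rm alg})$, and induction applies. $\square$

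**Proposition 2.5.** *Statement (B) holds.*

**Proof.** By Proposition 2.3, only the second assertion remains. Let $N\geq5$, and suppose that a chain allowed in (B) contains $L_\alpha$. After one more step, of degree at most two, it contains $a_\alpha$. Let $G_j\subset S_N$ be the Galois group over $E_j$ of the minimal polynomial of $a_\alpha$ over $\mathbf C(v)$. We show by induction that $G_j\supset A_N$, which contradicts $a_\alpha\in E_J$.

A simple transcendental step does not change the group. If a step (1) is algebraic, Proposition 2.4(ii) applied to $u$, $\log u$ or $u+\log u$ shows that a power of $u$ lies in $E_{j-1}$. Thus in every algebraic step, the Galois closure $F$ of $E_j/E_{j-1}$ has a group that is cyclic or has order at most $(N-1)!$.

The group of our polynomial over $F$ is a normal subgroup of $G_{j-1}$ contained in $G_j$. The quotient of $G_{j-1}$ by it is also a quotient of $\mathrm{Gal}(F/E_{j-1})$. As $G_{j-1}$ is nonabelian and has order greater than $(N-1)!$, this normal subgroup is not trivial. It therefore contains $A_N$. $\square$

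**Proposition 2.6.** *Statement (C) holds.*

**Proof.** Let $\alpha$ be irrational or zero, and suppose that a chain allowed in (C) contains $L_\alpha$. By (8), there is a least $j$ such that $a=a_\alpha$ is algebraic over $E_j$. The element $\nu=\nu_\alpha(a,\delta)$ of $M(E_j^{\rm alg})$ has $\partial\nu=0$. Since $r$ is not constant, Proposition 2.4(i) gives $j\ge1$. Put $E=E_{j-1}^{\rm alg}$ and $F=EE_j$. Then $a$ is transcendental over $E$, so the step is not algebraic.

We first show that $a\in F$. By Proposition 2.4(ii), $\nu\in M(F)$.

If $\alpha=0$, then $F$ contains $a\bar a$ and a power of $r$. The field $E(a\bar a)$ has index two in $E(a)$ and is fixed by $a\mapsto1-a$. It contains no positive power of $r$, because $r$ has a pole at $a=0$ and a zero at $a=1$. So $a\in F$.

If $\alpha$ is irrational, then $F$ contains powers of both $r$ and $s$. These generate over $E$ a subfield of some index $e$ in $E(a)$, which is rational by Lüroth's theorem. Consider the six distinct points
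$$a=0,\quad1,\quad-\delta,\quad1-\delta,\quad-\alpha\delta,\quad1-\alpha\delta.$$
The orders of $(r,s)$ there are $(-1,-1)$, $(1,1)$, $(1,0)$, $(-1,0)$, $(0,1)$ and $(0,-1)$, and elsewhere they are $(0,0)$. Points over the same place of the subfield have positively proportional pairs of orders. So all six points are totally ramified, and the Riemann–Hurwitz formula gives
$$6(e-1)\le2e-2.\tag{12}$$
Hence $e=1$, and again $a\in F$.

Suppose that the step is of the second kind. By (7),
$$a'=\frac{a\bar a(1-b-c)}{v\,\Theta}.$$
The quadratic $\Theta$ takes the nonzero values $(1\mp\delta)(1\mp\alpha\delta)$ at $a=0,1$, and $1-b-c$ is linear in $a$. So $a'$, as a rational function of $a$, has a pole at some $a_0\in E$.

Let $y_0=1,y_1,y_2,\dots$ consist of $1$ and the nonzero entries of $Y$. The rings $E[y_0/y_i,y_1/y_i,\dots]$ are the affine charts of a projective model of $F/E$. They are stable under differentiation, since each $y_i'$ is an $E$-linear combination of $y_0,y_1,\dots$. By Seidenberg's theorem [11], a derivation preserving a Noetherian domain that contains $\mathbf Q$ also preserves its integral closure. Hence the local rings of the normalized model are stable. The function $a-a_0\notin E$ vanishes along some prime divisor of this normal projective variety. The local ring of that divisor contains $a$ but not $a'$, a contradiction.

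The step is therefore of the third kind. Thus $F=E(u)$ and $a=\rho(u)$ for a nonconstant rational function $\rho$ over $E$. By Proposition 2.4(i), $\mathrm d\nu=\lambda\,\mathrm d\eta$ with $\lambda\in\mathbf C^\times$.

We compare poles. For irrational $\alpha$, the form $\mathrm d\nu$ has six poles on the $a$-line, all simple, with residues proportional to $\pm1,\pm\alpha,\pm\beta$. For $\alpha=0$ it has two simple and two double poles. Under pullback by $\rho$, every preimage of a simple pole is a simple pole, and every preimage of a multiple pole is a multiple pole. No other poles appear.

The first four expressions in (11) give forms with at most three poles, so $\eta=\nu_\gamma(u,h)$. Comparing multiple poles shows that $\alpha=0$ if and only if $\gamma=0$. If both are irrational, each of the six poles has a single preimage, and (12) with $e=\deg\rho$ gives $\deg\rho=1$. Residues are then preserved, so the lists $\pm1,\pm\alpha,\pm\beta$ and $\pm1,\pm\gamma,\pm(1-\gamma)$ are proportional after reordering. In either case $\gamma$ is equivalent to $\alpha$, which was excluded. $\square$

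Together with Proposition 2.2 and the known formulas for $\alpha=\frac12,2,-1$, these two propositions prove (A).

**Proposition 2.7.** *Statement (D) holds.*

**Proof.** Take $\alpha=0$ and use $\ell=L_K(v)$ as the independent variable, so that $E_0=\mathbf C(\ell)$. Let $x=b/a$ and $y=\bar b/\bar a$. The proof of Proposition 2.1 gives
$$t:=x-1-\log x=y-1-\log y,\qquad \ell=\delta(x-y)-t=(x-1)(1-y)-t.$$
Therefore
$$\xi_1=\log x-(x-1)y\qquad\text{and}\qquad\xi_2=\log y-(y-1)x$$
satisfy $\partial\xi_1=\partial\xi_2=1$, and their differentials are horizontal over every $E_j$.

We show by induction that $x$ and $y$ are algebraically independent over each $E_j$. This suffices. Indeed, a differential field containing $v$ also contains $L_K'(v)=1/v'$, and by (8) $x$ and $y$ would be algebraic over it.

Suppose that they are dependent over $E_0$. Then $\lambda_1\mathrm d\xi_1+\lambda_2\mathrm d\xi_2=0$ for constants $\lambda_1,\lambda_2$, not both zero. The element $\lambda_1\xi_1+\lambda_2\xi_2-(\lambda_1+\lambda_2)\ell$ lies in $M(E_0^{\rm alg})$, and hence in $M(\mathbf C)$ by Proposition 2.4(i). Its logarithmic part gives $\lambda_1x'/x+\lambda_2y'/y=0$. Now $x'/x=at'/\delta$ and $y'/y=-\bar at'/\delta$, and $t'\neq0$ because $r=x/y$ is not constant. So $\lambda_1a=\lambda_2\bar a$. Thus $a$ is constant, which contradicts (9).

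Algebraic steps preserve independence. Suppose that it is first lost in a step $E_j=E_{j-1}(u)$ of type (1), and put $E=E_{j-1}^{\rm alg}$. Then $u$ is transcendental over $E$ and algebraic over $E(x,y)$. The horizontal forms $\mathrm d\eta,\mathrm d\xi_1,\mathrm d\xi_2$ lie in a space of dimension two, and $\mathrm d\eta\neq0$. Hence there are constants with
$$\lambda_0\eta+\lambda_1\xi_1+\lambda_2\xi_2\in M(E),\qquad(\lambda_1,\lambda_2)\ne(0,0).$$
The polynomial $\Pi=(\lambda_1+\lambda_2)xy-\lambda_2x-\lambda_1y$ has at least two nonzero terms, and $\lambda_1\log x+\lambda_2\log y\notin M(E)$. So $\lambda_0\neq0$ and $\eta=u+\log u$. Separating the two components gives
$$\lambda_0u-\Pi\in E,\qquad\lambda_0\log u+\lambda_1\log x+\lambda_2\log y\in M(E).$$
By the first relation, $u$ is a polynomial in $E[x,y]$ with at least two terms. By the second, it has no irreducible factor other than $x$ and $y$, so it is a monomial. This is a contradiction. $\square$
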